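# Distributed Graph Neural Network Training with Exponentially Fewer Synchronizations than Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Graph Neural Network (GNN) is trained on many devices, its $L$ layers appear to force $L$ rounds of communication in every pass. Dropping cross-subgraph edges avoids these rounds but changes the model. Replicating neighborhoods avoids them at exponential cost. Stale representations were introduced to escape this dilemma, but on well-connected graphs they also need $\Omega(L)$ synchronizations to become accurate. This paper proposes FOREST (FOrest-based REpresentation SynchronizaTion), in which each worker runs all $L$ layers on a *surrogate* subgraph built from random spanning forests. On any undirected graph, FOREST computes all full-graph representations to relative error $\varepsilon$ in $O(\log^3L\cdot\log(\Lambda L/\varepsilon))$ rounds, where $\Lambda$ is the product of the Lipschitz constants of the layers. Up to logarithmic factors, the work is the number of edges times the depth, split evenly among the workers. The result allows ReLU and any width. For smooth activations it also yields gradients, and hence training at the full-graph rate $O(1/T)$. A black-box lower bound shows that at high accuracy the optimal number of rounds is $\min\{L,\log(\Lambda/\varepsilon)\}$, up to factors polylogarithmic in the size of the problem.

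## 1 Introduction

Graph Neural Networks are often trained on graphs too large for one device. Splitting such a graph among workers is harder than splitting independent samples, because every layer reads the previous layer at neighboring nodes. The workers must therefore wait for one another after each layer. This synchronization cost grows with depth, and adding bandwidth or workers does not reduce it.

Existing methods respond in two ways. *Partition-based* methods train on isolated subgraphs, and must then repair the information lost with the dropped edges [21]. *Propagation-based* methods keep every edge and communicate at every layer [28]. They can merge several layers into one round by replicating multi-hop neighborhoods, as in communication-avoiding linear algebra [11] and round compression [18]. On an expander, however, the replicated region grows exponentially with the number of merged layers.

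DIGEST, due to Chai, Bai, Zhao and Cheng [8], aims for the advantages of both. Building on historical embeddings [9, 12], each worker runs all layers on its subgraph and reads out-of-subgraph representations from a periodically refreshed store. The analyses of DIGEST and PipeGCN [26] control staleness through a small learning rate, and give rates of order $T^{-2/3}$ after $T$ iterations. Later work compensates for discarded messages [22], predicts or averages the stale values [3, 14], repeats the forward pass [25], or adds a coarse level to the optimizer [24]. A basic question remains: *how many synchronizations are needed to turn stale representations into accurate ones?* To our knowledge, no earlier method with nearly linear work uses $o(L/\log n)$ rounds on all $n$-node graphs, even when every layer is nonexpansive.

We show that polylogarithmically many rounds suffice. The main idea is that a worker need not propagate along the edges of its own subgraph. It may propagate along any graph, provided that the stale representations make up the difference. The contributions are:

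- **A spectral decomposition of arbitrary graphs.** Every graph has a random surrogate with small components, whose regularized Laplacian and its inverse are both controlled in expectation, with logarithmic distortion (Theorem 1). This holds even for expanders.
- **Exponentially fewer synchronizations.** FOREST evaluates a depth-$L$ network in $O(\log^3L\cdot\log(\Lambda L/\varepsilon))$ rounds with nearly linear, balanced work (Theorem 2).
- **Full-graph convergence.** The same procedure performs backpropagation and gives an $O(1/T)$ training rate (Theorem 3).
- **A nearly matching lower bound.** The factor $\log(\Lambda/\varepsilon)$ is necessary for black-box algorithms, up to a logarithm (Theorem 4).

## 2 Background and Problem Formulation

**Graph Neural Networks.** Let $\mathcal G$ be an undirected, unweighted graph on $n$ nodes. Self-loops are allowed, and every neighborhood $\mathcal N(v)$ is nonempty. Write $\deg v=|\mathcal N(v)|$ and $m=\sum_v\deg v$. Starting from $h_v^{(0)}=x_v\in\mathbb R^d$, a network of depth $L\ge2$ computes

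$$
z_v^{(\ell)}=\frac1{\deg v}\sum_{u\in\mathcal N(v)}h_u^{(\ell)},\qquad
h_v^{(\ell)}=\Psi_v^{(\ell)}\big(h_v^{(\ell-1)},z_v^{(\ell-1)}\big). \tag{1}
$$

**Assumption 1.** There are constants $\lambda_\ell\ge1$ and $\alpha_v\in[0,1]$ such that

$$
\|\Psi_v^{(\ell)}(h,z)-\Psi_v^{(\ell)}(h',z')\|^2\le\lambda_\ell^2\big(\alpha_v\|h-h'\|^2+(1-\alpha_v)\|z-z'\|^2\big).
$$

We call $\Lambda=\prod_\ell\lambda_\ell$ the *gain*. Errors are measured in the norm

$$
\|h\|_{\mathcal G}^2=\sum_{\ell=0}^L\sum_v\deg v\,\|h_v^{(\ell)}\|^2 .
$$

For example, consider the graph convolutional network (GCN)

$$
H^{(\ell)}=\sigma\big(PH^{(\ell-1)}W^{(\ell)}\big),\qquad H^{(0)}=X, \tag{2}
$$

where $P$ is the symmetrically normalized adjacency matrix and $\sigma$ is 1-Lipschitz. The substitution $h_v=H_v/\sqrt{\deg v}$ gives (1), with $\lambda_\ell=\max\{1,\|W^{(\ell)}\|_2\}$ and $\|h\|_{\mathcal G}^2=\sum_\ell\|H^{(\ell)}\|_F^2$. Spectrally normalized weights give $\Lambda=1$. GCNII [10] mixes the identity with a weight matrix scaled by $O(1/\ell)$, so bounded weights give $\Lambda=L^{O(1)}$.

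**Distributed Training for GNNs.** As in [8], $M$ workers share a key-value store (KVS). In one *round*, every worker pulls values, computes locally, pushes values, and waits at a barrier. A *record* is a list of $O(Ld)$ real numbers, such as all representations of one node. The maps $\Psi_v^{(\ell)}$ are determined by the shared weights and one record for $v$, which any worker may pull. We count operations on real numbers. Preprocessing may depend on $\mathcal G$ and $L$, but not on features or weights.

**Challenges.** DIGEST splits the propagation matrix as $P_{in}+P_{out}$. It applies $P_{in}$ to fresh representations and $P_{out}$ to stale ones, so information crosses the cut once per synchronization.

To see the effect, take $\Psi(h,z)=z$, all-ones features, and stale hidden representations equal to zero. After $j$ passes, the output at $v$ is the probability that a random walk from $v$ crosses the cut fewer than $j$ times in $L-1$ steps. The correct output is 1. Suppose that a stationary walk crosses with probability $\varphi$ per step. It then makes at least $\varphi(L-1)/2$ crossings with probability at least $\varphi/2$. The degree-weighted mean error therefore stays at least $\varphi/2$ for $\Omega(\varphi L)$ passes. On an expander, every balanced partition has $\varphi=\Omega(1)$.

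## 3 Proposed Method

FOREST makes two changes to this scheme. It replaces $P_{in}$ by a surrogate matrix, and it passes the pushed values through a linear correction before storing them.

### 3.1 Propagation on surrogate subgraphs

We partition edges rather than nodes, as in [13]. An *arc* is an ordered pair $a=(u,v)$ with $u\in\mathcal N(v)$, so there are $m$ arcs. Each arc stores a sequence of $L+1$ representations for each endpoint. The stale state is thus a pair $y=(y^-,y^+)$ of arc-indexed vectors. The *lift* of $h$ is defined by $y^-(u,v)=h_u$ and $y^+(u,v)=h_v$.

Let $\Pi^-$ average over arcs with the same first endpoint, and let $\Pi^+$ average over arcs with the same second endpoint. Both are orthogonal projections. Define

$$
Ky=(\Pi^+\Pi^-y^-,\ \Pi^-\Pi^+y^+),\qquad \Delta=2I-\Pi^--\Pi^+ .
$$

The matrix $\Delta\preceq2I$ is the Laplacian of a weighted graph whose vertices are the arcs. If $y$ is the lift of $h$, then $(Ky)(u,v)=(z_v,z_u)$.

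Let $\Sigma_v$ map an input sequence $(z^{(0)},\dots,z^{(L)})$ to the sequence $(h^{(0)},\dots,h^{(L)})$ obtained from $x_v$ by the second equation in (1). For a pair $p=(p^-,p^+)$, put

$$
\Sigma(p)(u,v)=\big(\Sigma_u(p^+(u,v)),\ \Sigma_v(p^-(u,v))\big).
$$

The lift $y^*$ of the exact representations satisfies $y^*=\Sigma(Ky^*)$.

A *surrogate* is a block-diagonal Laplacian $S\preceq I$ on the arcs. Put $Q=I-S$. Here and below, an $m\times m$ matrix acts on the arc index of both components. Given a stale state $y$, a *local pass* computes

$$
\hat y=\Sigma\big(\underbrace{Q\hat y}_{\text{fresh}}+\underbrace{(K-Q)y}_{\text{stale}}\big). \tag{3}
$$

Layer $\ell$ of the right side uses only earlier layers of $\hat y$, and only arcs in the same block. The owner of a block therefore solves (3) by an ordinary forward pass, without communication.

### 3.2 System design

Fix the parameters

$$
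J=\lceil\log_22L\rceil,\quad \mu=2^{-J},\quad \kappa=96(J+3),\quad k=864\kappa,\quad s=\Big\lceil\log_2\frac{4\Lambda^2}{\mu\varepsilon^2}\Big\rceil .
$$

Preprocessing applies Theorem 1 to $\Delta$ and obtains a pool of surrogates. For each of them, define

$$
B=I-(1-\mu)QK,\qquad F=I-(1-\mu)Q^2 .
$$

Preprocessing also builds an approximate inverse $C$ of $B$, given by Lemma 2, with

$$
\|I-BC\|_2\le\frac{\sqrt\mu}{4k}. \tag{4}
$$

**Algorithm 1: FOREST**

*Input:* the network, a bound $\Lambda$ on its gain, an accuracy $\varepsilon\in(0,1]$, and stale representations $\tilde h$, possibly zero.

1. Let $y$ be the lift of $\tilde h$.
2. Repeat for $s$ phases:
   1. Draw $S$ uniformly from the pool, independently of the past. Assign its blocks to workers, and set $y_0=y$.
   2. For $i=0,\dots,k-1$:
      - **Pull** the stale term $(K-Q)y_i$.
      - **Propagate** through all $L$ layers by (3), obtaining $\hat y_i$.
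      - **Push** $F(\hat y_i-y_i)$.
      - **Correct** the store: $y_{i+1}=y_i+CF(\hat y_i-y_i)$.
   3. Set $y=(y_0+\dots+y_{k-1})/k$.
3. Return $\hat h_v$, the average of $y^-$ over the arcs with first endpoint $v$.

Iterating on whole trajectories is the idea of waveform relaxation [15], which WaveGAS [25] applies to GNNs. The correction is a Peaceman–Rachford type splitting step [16] with a matrix parameter. What makes it converge quickly is the choice of that matrix.

### 3.3 Complexity analyses

Assume $M\le\min\{\sqrt m,\,m/L^2\}$, and let $\tilde O$ hide factors polylogarithmic in $m$.

By Theorem 1, every block has at most $b=O(L^2\log^2m)$ arcs, and its number of nonzero entries is linear in its size. Greedy assignment gives each worker at most $m/M+b=\tilde O(m/M)$ arcs. A local pass takes one round and $\tilde O(mL/M)$ evaluations of $\Psi$ per worker.

All other steps are linear and treat the $L+1$ layers simultaneously. A matrix with $O(m)$ rows and $\nu$ nonzero entries can be applied to records in two rounds. First, split its entries, in row order, into $M$ equal chunks, and let each worker push the partial row sums of one chunk. Second, divide the rows evenly and add the partial sums. The number of partial sums exceeds the number of nonzero rows by less than $M$. Each worker therefore handles $O((\nu+m)/M+M)=O((\nu+m)/M)$ records.

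The operators $K$, $Q$ and $F$ need $O(1)$ such products. By Lemma 2, $C$ needs $O(\log^2L)$ products with $\tilde O(m)$ entries in total. There are $ks=O(\log L\cdot\log(\Lambda L/\varepsilon))$ inner steps, which gives the costs in Theorem 2. The pool and its solvers occupy $\tilde O(mL)$ words of the KVS.

## 4 Theoretical Analyses

This section states the guarantees. Their proofs are in the appendix.

### 4.1 Existence of surrogate graphs

**Theorem 1.** Let $\Delta\preceq2I$ be the Laplacian of any weighted graph on $m$ vertices. For an integer $J\ge1$, let $\mu=2^{-J}$ and $\kappa=96(J+3)$. In expected time polynomial in $m$ and $1/\mu$, one can construct $R=O(\mu^{-1}\log2m)$ Laplacians $S_1,\dots,S_R\preceq I$ with the following properties.

1. Each $S_i$ is block diagonal, with blocks of size $O(\mu^{-2}\log^22m)$. The number of nonzero entries of a block is linear in its size.
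2. With $G=\Delta+\mu I$,

$$
\frac1R\sum_i(S_i+\mu I)\preceq\kappa G,\qquad \frac1R\sum_i(S_i+\mu I)^{-1}\preceq\kappa G^{-1}. \tag{5}
$$

The first inequality limits the artificial connections that a surrogate adds. The second limits the connectivity that it loses. Theorem 1 is a spectral analogue of probabilistic tree embeddings [4]. Unbiased estimates of inverse Laplacians were already known, from random contractions [6] and from spanning forests [2, 20]. The new point is to obtain both inequalities together with small blocks. We do this by nesting forests across scales, using a domination theorem of Lyons [17].

### 4.2 Error bound on the representations

**Theorem 2.** Under Assumption 1, for every $\tilde h$, Algorithm 1 returns $\hat h$ with

$$
\mathbb E\|\hat h-h\|_{\mathcal G}^2\le\varepsilon^2\|\tilde h-h\|_{\mathcal G}^2 . \tag{6}
$$

With $M\le\min\{\sqrt m,m/L^2\}$ workers, it uses

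$$
O\big(\log^3L\cdot\log(\Lambda L/\varepsilon)\big)
$$

rounds. Each worker makes $\tilde O(mL/M)\log(\Lambda L/\varepsilon)$ evaluations of $\Psi$. Its remaining arithmetic and its communication are $\tilde O(mLd/M)\log(\Lambda L/\varepsilon)$.

If $\Lambda$ and $1/\varepsilon$ are polynomial in $L$, this is $O(\log^4L)$ rounds. That number does not depend on the graph, the width, or the number of workers. No smoothness or strict contraction is assumed.

### 4.3 Convergence of training

Consider the GCN (2) with loss $\mathcal L(W)=\frac1n\sum_v Loss_v(H_v^{(L)})$. For a fixed $\lambda\ge1$, let $\mathcal W=\{W:\|W^{(\ell)}\|_2\le\lambda\text{ for all }\ell\}$ and $\Lambda=\lambda^L$.

**Assumption 2.** The activation $\sigma$ acts entrywise and is 1-Lipschitz. The functions $\sigma'$, $Loss_v$ and $\nabla Loss_v$ are $O(1)$-Lipschitz, and $|\sigma(0)|=O(1)$.

Let $\beta$ be a Lipschitz constant of $\nabla\mathcal L$ on $\mathcal W$. Stationarity is measured by

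$$
g_\beta(W)=\beta\big(W-\mathrm{Proj}_{\mathcal W}(W-\nabla\mathcal L(W)/\beta)\big),
$$

which equals $\nabla\mathcal L(W)$ when the projection is inactive.

**Theorem 3.** Under Assumption 2, there is a number $\Xi\ge\Lambda L$, polynomially bounded in $n,d,L,\Lambda$ and $\|X\|_F$, with the following property. At any $W\in\mathcal W$, two calls to Algorithm 1 and $O(1)$ further rounds give $\hat g$ with $\mathbb E\|\hat g-\nabla\mathcal L(W)\|^2\le\Xi\varepsilon^2$.

Take $\varepsilon^2=1/(\Xi T)$, $W_1\in\mathcal W$, and $W_{t+1}=\mathrm{Proj}_{\mathcal W}(W_t-\hat g_t/\beta)$. Then each iteration uses $O(\log^3L\cdot\log(\Xi T))$ rounds, and

$$
\frac1T\sum_{t=1}^T\mathbb E\|g_\beta(W_t)\|^2\le\frac{8\beta\big(\mathcal L(W_1)-\min_{\mathcal W}\mathcal L\big)+10}{T}.
$$

The learning rate is the one used by full-graph gradient descent. It does not have to shrink to accommodate staleness.

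### 4.4 Lower bound on synchronization

A *black-box algorithm* learns about the maps $\Psi_v^{(\ell)}$ only by evaluating them, subject to a fixed total budget of $N$ evaluations. At the start of a round, each worker chooses the nodes that it hosts. During the round it may adaptively evaluate any layers at those nodes. Randomness, local computation and message sizes are unrestricted. The output may be any function of everything pushed.

**Theorem 4.** Let $\mathcal G$ be a star with $n$ leaves, and suppose that no worker hosts all leaves in one round. Let $\Lambda\ge1$ and $\varepsilon<1/(8nLN)$. Suppose that a black-box algorithm achieves (6) with $\tilde h=0$ for all networks of width one and gain at most $\Lambda$. Then its number of rounds is at least

$$
\min\Big\{\frac L2,\ \frac{\log(\Lambda/\varepsilon)}{\log(8nLN)}-3\Big\}.
$$

When $M\ge4$ and $n>2b$, this class contains both Algorithm 1 and layer-by-layer propagation. Take $N$ to be a sufficiently large polynomial in $nL$. For $\varepsilon$ in the stated range, the optimal number of rounds is then $\min\{L,\log(\Lambda/\varepsilon)\}$, up to factors polylogarithmic in $nL$.

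## 5 Conclusion

Stale representations can give full-graph accuracy with neither neighbor explosion nor one synchronization per layer. On undirected graphs, the number of rounds is governed by the gain of the network and the required precision, and depends only polylogarithmically on depth itself.

The results are theoretical. The constants are large, and no experiments are reported. FOREST reduces rounds rather than total traffic. It evaluates node maps once per arc endpoint, and it moves node data between workers. Its preprocessing is polynomial but not nearly linear. Faster preprocessing, directed graphs and attention-based aggregation remain open.

## A Appendix

### A.1 Preliminaries

For $A\succeq0$, write $\|x\|_A^2=\langle x,Ax\rangle$. We use the following published results.

**Fact 1 (random forests).** Take a weighted graph with Laplacian $\Delta=\partial^\top\partial$, where $\partial$ is the weighted incidence matrix. Add a root joined to every vertex by an edge of weight $q>0$. Sample a spanning tree with probability proportional to the product of its weights, and delete the root. The resulting forest $\mathcal F_q$ has these properties.

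- (a) The spanning tree can be generated by Wilson's algorithm [27]. Begin with the root and take the vertices in any order. From each, run a random walk until it meets the current tree, and add its loop erasure.
- (b) The projection that averages over each tree of $\mathcal F_q$ has expectation $q(\Delta+qI)^{-1}$. See [2] and [20, Proposition 2].
- (c) The edge set of $\mathcal F_q$ is determinantal with kernel $\partial(\Delta+qI)^{-1}\partial^\top$. This is the transfer current theorem [7], in its weighted form, applied to the extended graph.

**Fact 2 (domination; [17, Theorem 2.9] and Strassen's theorem).** Determinantal sets with kernels $0\preceq\Theta\preceq\Theta'\preceq I$ can be coupled so that the first is contained in the second.

**Fact 3 (matrix Chernoff [23, Theorem 1.1]).** Let $X_i$ be independent $m\times m$ matrices with $0\preceq X_i\preceq\rho I$ and $\sum_i\mathbb EX_i\preceq\nu I$. Then $\sum_iX_i\preceq6\nu I$, except with probability at most $m2^{-6\nu/\rho}$.

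**Fact 4 (sparsification [5]).** Given a Laplacian $S$ on $t$ vertices, one can compute in polynomial time a Laplacian $S'$ with $O(t)$ nonzero entries and $S/4\preceq S'\preceq S/2$.

**Fact 5 (inverse chains [19, Lemma 4.3 and Theorem 5.9]).** Let $\Gamma$ be an $m\times m$ Laplacian plus a positive multiple of $I$, with condition number at most $\chi$, where $\chi\ge2$. In polynomial time one can construct a symmetric $Z$ with $\Gamma^{-1}/8\preceq Z\preceq8\Gamma^{-1}$. Applying $Z$ takes $O(\log\chi)$ sparse products and vector additions. The total number of nonzero entries is $O(\mathrm{nnz}(\Gamma)+m\log^3\chi)$.

### A.2 Proof of Theorem 1

**Step 1: a surrogate from nested forests.** The kernel in Fact 1(c) increases as $q$ decreases. Apply Fact 2 to consecutive scales, and glue the couplings along their common marginals. This gives

$$
\mathcal F_{1/2}\subseteq\mathcal F_{1/4}\subseteq\dots\subseteq\mathcal F_{2^{-J}}.
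$$

Let $\Pi_j$ average over the trees of $\mathcal F_{2^{-j}}$, and let $\Pi_0=I$. The ranges of these projections decrease with $j$. Define

$$
S^\circ=\sum_{j=1}^J2^{-j}(I-\Pi_j).
$$

This is a Laplacian with edge weights in $[0,1]$, and it is block diagonal over the trees of $\mathcal F_\mu$.

The matrix $S^\circ+\mu I$ acts as $2^{-j}$ on the range of $\Pi_j-\Pi_{j+1}$ for $0\le j<J$, and as $2^{-J}$ on the range of $\Pi_J$. Hence $S^\circ+\mu I\preceq I$ and

$$
(S^\circ+\mu I)^{-1}=I+\sum_{j=1}^J2^{j-1}\Pi_j .
$$

Both the matrix and its inverse are thus linear in the projections. Put $\kappa_0=J+3$. Fact 1(b) and $G\preceq3I$ give

$$
\begin{aligned}
\mathbb E(S^\circ+\mu I)&=\mu I+\sum_j2^{-j}\Delta(\Delta+2^{-j}I)^{-1}\preceq\mu I+J\Delta\preceq\kappa_0G,\\
\mathbb E(S^\circ+\mu I)^{-1}&=I+\tfrac12\sum_j(\Delta+2^{-j}I)^{-1}\preceq(3+J/2)G^{-1}\preceq\kappa_0G^{-1}.
\end{aligned} \tag{7}
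$$

**Step 2: the trees are small.** Self-loops do not affect Wilson's algorithm. We may therefore generate $\mathcal F_\mu$ using the symmetric transition matrix $I-\Delta/2$, with a jump to the root before each step with probability $1/\tau$, where $\tau=(2+\mu)/\mu$. Since this matrix is doubly stochastic, every vertex set $U$ satisfies

$$
\sum_a\Pr(\text{the walk from }a\text{ visits }U)\le\sum_{t\ge0}(1-1/\tau)^t|U|=\tau|U|. \tag{8}
$$

The *branch* of $a$ is the set of non-root vertices on its path to the root. Put $\zeta=\lceil\tau\ln4m\rceil$. By Fact 1(a), a given branch has more than $\zeta$ vertices with probability at most $1/(4m)$. The event $\mathcal A$ that all branches have at most $\zeta$ vertices therefore has probability at least $3/4$.

For vertices $a_0,\dots,a_i$, let $\mathcal A_i$ be the event that they lie in one tree and that each of their branches has at most $\zeta$ vertices. Run Wilson's algorithm in this order. The event $\mathcal A_i$ requires $\mathcal A_{i-1}$. It also requires the walk from $a_i$ to visit the preceding branches, which contain at most $i\zeta$ vertices. By (8),

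$$
\sum_{a_i}\Pr(\mathcal A_i)\le i\zeta\tau\Pr(\mathcal A_{i-1}).
$$

Take $g=\lceil\log_24m\rceil$. Summing over all tuples $(a_0,\dots,a_g)$ yields

$$
\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{\text{trees }U}|U|^{g+1}\Big]\le m(g\zeta\tau)^g .
$$

Let $b=2g\zeta\tau=O(\mu^{-2}\log^22m)$. By Markov's inequality, the probability that $\mathcal A$ holds and some tree has more than $b$ vertices is at most $m2^{-g}\le1/4$. So all trees have at most $b$ vertices with probability at least $1/2$. After conditioning on this event, (7) holds with $2\kappa_0$ in place of $\kappa_0$.

**Step 3: a finite pool.** Take $R=\lceil\mu^{-1}\log_24m\rceil$ independent samples $S_i$ from the conditioned law of $S^\circ$. Put

$$
X_i=G^{-1/2}(S_i+\mu I)G^{-1/2},\qquad X_i'=G^{1/2}(S_i+\mu I)^{-1}G^{1/2}.
$$

Both matrices are at most $(3/\mu)I$. Apply Fact 3 to each family with $\nu=2\kappa_0R$. Each failure probability is at most $m2^{-4\kappa_0R\mu}\le1/4$. Hence, with probability at least $1/2$,

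$$
f(S_1,\dots,S_R):=\max\Big\{\max_i\|S_i\|_2,\ \frac{\|\sum_iX_i\|_2}{12\kappa_0R},\ \frac{\|\sum_iX_i'\|_2}{12\kappa_0R}\Big\}\le1 .
$$

**Step 4: construction.** The algorithm does not need to sample the coupling of Step 1. It samples only $R$ copies of $\mathcal F_\mu$, by Wilson's algorithm, rejecting any with a tree larger than $b$. It then treats each $S_i$ as an unknown Laplacian, with one weight in $[0,1]$ for each pair of vertices in the same tree of the $i$-th forest.

By Step 3, the minimum of $f$ over these weights is at most 1 with probability at least $1/2$. The function $f$ is convex, because matrix inversion is operator convex. Since $S_i+\mu I\succeq\mu I$ and $\mu I\preceq G\preceq3I$, its Lipschitz constant is polynomial in $m$ and $1/\mu$. So is the diameter of the feasible box. Whenever the minimum is at most 1, projected subgradient descent therefore finds weights with $f\le2$ in polynomial time. If it fails to do so, resample. The expected number of attempts is at most two.

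Finally, apply Fact 4 to each block. The resulting matrices satisfy $S_i'\preceq S_i/2\preceq I$ and

$$
\tfrac14(S_i+\mu I)\preceq S_i'+\mu I\preceq S_i+\mu I .
$$

They therefore satisfy (5) with constant $4\cdot2\cdot12\kappa_0=\kappa$. ∎

### A.3 Proof of Theorem 2

We first compare a product of positive contractions with the sum of their defects.

**Lemma 1.** Let $0\preceq A_1,\dots,A_p\preceq I$ be symmetric. Put $A=A_p\cdots A_1$ and $\Gamma=\sum_i(I-A_i)$. Then, for all $x$ and $w$,

$$
\|x\|^2-\|Ax\|^2\ge p^{-2}\|x\|_\Gamma^2,\qquad |\langle w,(I-A)x\rangle|\le p\,\|w\|_\Gamma\|x\|_\Gamma .
$$

*Proof.* Put $x_0=x$, $x_i=A_ix_{i-1}$, $a_i=\|x_{i-1}\|_{I-A_i}$ and $b_i=\|x\|_{I-A_i}$. Then $|a_i-b_i|\le\|x-x_{i-1}\|$.

Since $\|x_{i-1}-x_i\|\le a_i$, we have $\|x-x_i\|\le\sum_{j\le i}a_j$. Since $x-x_i=A_i(x-x_{i-1})+(I-A_i)x$, we also have $\|x-x_i\|\le\sum_{j\le i}b_j$. Thus $b_i\le\sum_ja_j$ and $a_i\le\sum_jb_j$. By Cauchy–Schwarz, $\sum_ia_i^2$ and $\sum_ib_i^2=\|x\|_\Gamma^2$ are within a factor $p^2$ of each other.

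The first claim follows by summing $\|x_{i-1}\|^2-\|x_i\|^2\ge a_i^2$. For the second,

$$
|\langle w,(I-A)x\rangle|=\Big|\sum_i\langle w,(I-A_i)x_{i-1}\rangle\Big|\le\sum_i\|w\|_{I-A_i}\,a_i\le p\,\|w\|_\Gamma\|x\|_\Gamma .\qquad∎
$$

**Lemma 2.** An operator $C$ satisfying (4) can be constructed in polynomial time. Applying it takes $O(\log^2L)$ sparse products, with $O(m\log^4L)$ nonzero entries in total.

*Proof.* On each component, $I-B$ is a product of the four matrices $\Pi^-$, $\Pi^+$, $Q$ and $(1-\mu)I$. Their defects sum to $\Gamma=\Delta+S+\mu I$, whose spectrum lies in $[\mu,4]$. Lemma 1 and the inequality $\langle x,(I-A)x\rangle\ge\frac12(\|x\|^2-\|Ax\|^2)$ give

$$
\langle x,Bx\rangle\ge\tfrac1{32}\|x\|_\Gamma^2,\qquad |\langle w,Bx\rangle|\le4\|w\|_\Gamma\|x\|_\Gamma .
$$

Sparsify the Laplacian $\Delta+S$ by Fact 4, add $\mu I$, and apply Fact 5. This gives a symmetric $Z$ within absolute constant factors of $\Gamma^{-1}$. It is applied by $O(\log L)$ products with $O(m\log^3L)$ entries.

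Consequently $B'=Z^{1/2}BZ^{1/2}$ satisfies $\langle x,B'x\rangle\ge c_1\|x\|^2$ and $\|B'\|_2\le c_2$, for absolute constants $c_1,c_2>0$. With $\theta=c_1/c_2^2$, we get $\|I-\theta B'\|_2^2\le1-c_1^2/c_2^2$. Define

$$
C=\theta Z\sum_{i<t}(I-\theta BZ)^i .
$$

Then $I-BC=Z^{-1/2}(I-\theta B')^tZ^{1/2}$, which has norm $O(\mu^{-1/2})e^{-\Omega(t)}$. Thus $t=O(\log(k/\mu))=O(\log L)$ suffices. Each of the $t$ steps applies $Z$ and $B$ once. Each $\Pi^\pm$ is applied by averaging at the nodes and copying back to the arcs, which uses $O(m)$ entries. ∎

We now prove (6).

**Step 1: the node maps contract a weighted norm.** Put $\omega_0=1$ and $\omega_\ell=(1-\mu)\omega_{\ell-1}/\lambda_\ell^2$. Since $\mu L\le1/2$,

$$
\frac1{2\Lambda^2}\le\omega_\ell\le1 . \tag{9}
$$

Give a sequence the norm $\|z\|^2=\sum_\ell\omega_\ell\|z^{(\ell)}\|^2$. For a stale state, sum the squared norms over arcs and components. All our matrices act only on arc indices, so matrix inequalities apply to these states coordinate by coordinate.

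Take two inputs to $\Sigma_v$ with difference $\delta z$, and let $\delta h$ be the difference of the outputs. Since $\delta h^{(0)}=0$, summing Assumption 1 over layers gives

$$
\|\delta h\|^2\le(1-\mu)\big(\alpha_v\|\delta h\|^2+(1-\alpha_v)\|\delta z\|^2\big).
$$

As $1-\alpha_v\le1-(1-\mu)\alpha_v$, this implies $\|\delta h\|^2\le(1-\mu)\|\delta z\|^2$. Therefore

$$
\|\Sigma(p)-\Sigma(p')\|^2\le(1-\mu)\|p-p'\|^2 . \tag{10}
$$

**Step 2: one inner step.** Define $E=I-(1-\mu)K^\top K$, so that $\mu I\preceq E\preceq I$. This form measures the energy lost in one aggregation; similar forms underlie singular value approximation [1].

Fix the surrogate, and write

$$
e_i=y_i-y^*,\qquad r_i=\hat y_i-y_i,\qquad u_i=Be_i .
$$

Subtract $y^*=\Sigma(Ky^*)$ from (3) and apply (10). This gives $\|e_i+r_i\|^2\le(1-\mu)\|Ke_i+Qr_i\|^2$. Expanding both sides,

$$
\|e_i\|_E^2+2\langle u_i,r_i\rangle+\|r_i\|_F^2\le0 .
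$$

Equivalently,

$$
\|u_i+Fr_i\|_{F^{-1}}^2\le\|u_i\|_{F^{-1}}^2-\|e_i\|_E^2 . \tag{11}
$$

In particular, $\|Fr_i\|_{F^{-1}}\le2\|u_i\|_{F^{-1}}$.

The correction step gives $u_{i+1}=u_i+Fr_i-(I-BC)Fr_i$. By (4) and $\mu I\preceq F\preceq I$,

$$
\|(I-BC)Fr_i\|_{F^{-1}}\le\frac1{4k}\|Fr_i\|\le\frac1{2k}\|u_i\|_{F^{-1}} .
$$

Combining this with (11),

$$
\|u_{i+1}\|_{F^{-1}}^2\le\Big(1+\frac1{2k}\Big)^2\|u_i\|_{F^{-1}}^2-\|e_i\|_E^2 .
$$

Iterate this inequality $k$ times and use $(1+1/(2k))^{2k}<3$. We obtain $\sum_{i<k}\|e_i\|_E^2\le3\|u_0\|_{F^{-1}}^2$. By convexity, the error $\bar e$ at the end of the phase satisfies

$$
\|\bar e\|_E^2\le\frac3k\|Be_0\|_{F^{-1}}^2 . \tag{12}
$$

**Step 3: averaging over the surrogate.** Put $B_0=I-(1-\mu)Q=\mu I+(1-\mu)S$. Then

$$
B=B_0+(1-\mu)Q(I-K).
$$

The matrices $B_0$, $F$ and $Q$ commute. Since $0\preceq Q\preceq I$, they satisfy $B_0\preceq F$ and $\frac12(S+\mu I)\preceq B_0\preceq S+\mu I$. It follows that

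$$
\|Be_0\|_{F^{-1}}^2\le2\|e_0\|_{S+\mu I}^2+4\|(I-K)e_0\|_{(S+\mu I)^{-1}}^2 .
$$

Apply Lemma 1 with $p=2$ to each component of $K$. With $G=\Delta+\mu I$, it gives

$$
\|(I-K)e_0\|_{G^{-1}}\le2\|e_0\|_G,\qquad E=\mu I+(1-\mu)(I-K^\top K)\succeq G/8 .
$$

The surrogate is drawn independently of $e_0$. By (5),

$$
\mathbb E\big[\|Be_0\|_{F^{-1}}^2\,\big|\,e_0\big]\le18\kappa\|e_0\|_G^2\le144\kappa\|e_0\|_E^2 .
$$

Since $k=864\kappa$, inequality (12) shows that each phase at least halves $\mathbb E\|y-y^*\|_E^2$.

**Step 4: conclusion.** The initial value of $\|y-y^*\|_E^2$ is at most $2\|\tilde h-h\|_{\mathcal G}^2$. For the final state, Jensen's inequality, (9) and $E\succeq\mu I$ give

$$
\mathbb E\|\hat h-h\|_{\mathcal G}^2\le\frac{2\Lambda^2}{\mu}\,\mathbb E\|y-y^*\|_E^2\le\frac{4\Lambda^2}{\mu}2^{-s}\|\tilde h-h\|_{\mathcal G}^2\le\varepsilon^2\|\tilde h-h\|_{\mathcal G}^2 .
$$

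The costs were counted in Section 3.3. ∎

### A.4 Proof of Theorem 3

Write $\lesssim$ for inequality up to a factor polynomial in $n,d,L,\Lambda$ and $1+\|X\|_F$. Unmarked matrix norms are Frobenius norms.

Let $Y^{(\ell)}=PH^{(\ell-1)}W^{(\ell)}$. Since $P$ is symmetric, backpropagation reads

$$
V^{(L)}=\sigma'(Y^{(L)})\circ\nabla_{H^{(L)}}\mathcal L,\qquad V^{(\ell)}=\sigma'(Y^{(\ell)})\circ\big(PV^{(\ell+1)}W^{(\ell+1)\top}\big), \tag{13}
$$

and $\nabla_{W^{(\ell)}}\mathcal L=(PH^{(\ell-1)})^\top V^{(\ell)}$. Fix any values of the matrices $Y^{(\ell)}$. Read in reverse order and rescaled as in Section 2, recursion (13) is then a network of the form (1) with gain at most $\Lambda$. Its maps at one node are specified by one record. We append a zero layer to make its depth $L$.

The first call to Algorithm 1, with $\tilde h=0$, returns $\hat H$. Form $P\hat H^{(\ell-1)}$ and $\hat Y^{(\ell)}=P\hat H^{(\ell-1)}W^{(\ell)}$ for all layers simultaneously. Let $\bar V$ be the exact solution of (13) with $\hat Y,\hat H^{(L)}$ in place of $Y,H^{(L)}$. The second call, also started from zero, returns an approximation $\hat V$ of $\bar V$. The workers then add their contributions to

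$$
\hat g^{(\ell)}=(P\hat H^{(\ell-1)})^\top\hat V^{(\ell)} .
$$

We have $\|H^{(\ell)}\|\le\lambda\|H^{(\ell-1)}\|+|\sigma(0)|\sqrt{nd}$, so $\|H^{(\ell)}\|\lesssim1$. By Theorem 2, $\xi=\max_\ell\|\hat H^{(\ell)}-H^{(\ell)}\|$ satisfies $\mathbb E\xi^2\lesssim\varepsilon^2$. The bounds $\|V^{(\ell)}\|,\|\bar V^{(\ell)}\|\lesssim1$ hold for every outcome. Assumption 2 gives $\|\bar V^{(L)}-V^{(L)}\|\lesssim\xi$ and

$$
\|\bar V^{(\ell)}-V^{(\ell)}\|\le\lambda\|\bar V^{(\ell+1)}-V^{(\ell+1)}\|+O(\lambda^2\xi)\|V^{(\ell+1)}\| .
$$

Hence $\|\bar V^{(\ell)}-V^{(\ell)}\|\lesssim\xi$ for all $\ell$. Theorem 2 also gives $\mathbb E[\|\hat V^{(\ell)}-\bar V^{(\ell)}\|^2\mid\hat H]\lesssim\varepsilon^2$. Since

$$
\|\hat g^{(\ell)}-\nabla_{W^{(\ell)}}\mathcal L\|\le\xi\|\hat V^{(\ell)}\|+\|H^{(\ell-1)}\|\,\|\hat V^{(\ell)}-V^{(\ell)}\|,
$$

the conditional second moment of the left side is $\lesssim\xi^2+\varepsilon^2$. Taking expectations and summing over layers proves the gradient bound.

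For convergence, put $D_t=W_{t+1}-W_t$ and $\nu_t=\|\hat g_t-\nabla\mathcal L(W_t)\|$. Optimality of the projection gives $\langle\hat g_t,D_t\rangle\le-\beta\|D_t\|^2$. By smoothness,

$$
\mathcal L(W_{t+1})\le\mathcal L(W_t)-\frac\beta2\|D_t\|^2+\nu_t\|D_t\|\le\mathcal L(W_t)-\frac\beta4\|D_t\|^2+\frac{\nu_t^2}\beta .
$$

The projection is nonexpansive, so $\|g_\beta(W_t)\|\le\beta\|D_t\|+\nu_t$. Therefore

$$
\|g_\beta(W_t)\|^2\le8\beta\big(\mathcal L(W_t)-\mathcal L(W_{t+1})\big)+10\nu_t^2 .
$$

Average over $t$ and use $\mathbb E\nu_t^2\le1/T$. ∎

### A.5 Proof of Theorem 4

We use the hidden-chain technique familiar from oracle lower bounds. Each stage of the network responds only near the exact output of the preceding stage.

**The network.** Put $\theta=1/(8nLN)$ and $j=\lfloor\log\Lambda/\log(1/\theta)\rfloor$. Let $\gamma_i=1/\theta$ for $i\le j$, and $\gamma_i=1$ otherwise. Define $a_0=1$ and

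$$
a_i=\gamma_i\theta a_{i-1}=\min\{1,\theta^{i-j}\}.
$$

For every leaf $v$ and stage $i\ge1$, draw $\xi_{v,i}$ independently and uniformly from $[0,1]$. Put $c_0=0$ and $c_i=\frac{a_i}n\sum_v\xi_{v,i}$.

All features are zero. The center uses $\Psi(h,z)=z$ at every layer. The leaves output zero at even layers, and at odd layers they use

$$
\Psi_v^{(2i-1)}(h,z)=\gamma_i\,\xi_{v,i}\max\{0,\ \theta a_{i-1}-|z-c_{i-1}|\}.
$$

The gain is at most $\theta^{-j}\le\Lambda$. By induction, leaf $v$ holds $a_i\xi_{v,i}$ at layer $2i-1$, and the center holds $c_i$ at layer $2i$. All other representations vanish. Hence $\|h\|_{\mathcal G}^2\le nL$.

**A modified execution.** Suppose that the algorithm uses $t<L/2$ rounds. Consider the execution in which, during round $r$, every leaf evaluation at a stage $i>r$ returns zero. In this execution, everything pushed by the end of round $r$ depends only on the algorithm's coins and on the variables $\xi_{v,i}$ with $i\le r$.

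Fix a worker in round $r$. Condition on the coins and on all stages before $r$. This determines the hosted nodes, and we choose a leaf $u$ that is not hosted. Condition also on all variables of the other leaves. The worker's evaluations in this round are now determined, while the variables $\xi_{u,i}$ with $i\ge r$ remain independent and uniform.

For an evaluation at a stage $i>r$, the value $c_{i-1}$ is therefore uniform on an interval of length $a_{i-1}/n$. The true answer is nonzero with probability at most $2n\theta$. The expected number of altered answers in the whole execution is thus at most $2n\theta N\le1/4$. The true and modified executions consequently coincide with probability at least $3/4$.

**The error.** The modified output is independent of stage $t+1$, and $2t+1\le L$. At a fixed leaf, its error at layer $2t+1$ is at least $a_{t+1}/4$ with probability at least $1/2$. In the true execution, this happens with probability at least $1/4$. Averaging (6) over the random network gives

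$$
\frac{a_{t+1}^2}{64}\le\varepsilon^2nL .
$$

Thus $a_{t+1}\le8\sqrt{nL}\,\varepsilon\le\varepsilon/\theta<1$, and so $\theta^{t+2-j}\le\varepsilon$. It follows that

$$
t\ge j+\frac{\log(1/\varepsilon)}{\log(1/\theta)}-2\ge\frac{\log(\Lambda/\varepsilon)}{\log(8nLN)}-3 .\qquad∎
$$
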